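\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\def\ti{\tilde\imath}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{PI-PBC of a Fuel Cell/Boost Converter System without Time-Scale Separation: Shifted Passivity of Monotone Compartmental Electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportional-integral passivity-based controller (PI-PBC) stabilizes a fuel cell/boost converter system for all positive gains when the cell is replaced by its static polarization curve. We ask whether this remains true when the cell has dynamics of its own. Each electrode is modeled as a finite network of compartments, without traps, that exchange charge through monotone flows. This covers isothermal finite-volume models of any size with double-layer charging, proton conduction, Butler--Volmer kinetics, gas diffusion and convection. We prove that every such network is {\em shifted passive} at each steady state, with an explicit storage function that is finite on all states reachable from steady states. We then connect these electrodes in series with first-order membrane models, under monotonicity conditions on their steady-state characteristics. The PI-PBC is shown to be globally asymptotically stabilizing {\em for all gains and all time constants of the cell}. So is its adaptive version for an unknown load, if the input is saturated at positive limits and the operating current is a known locally Lipschitz function of the parameters. Conversely, every non-monotone $C^1$ flow law with bounded derivatives can be embedded in an arbitrarily slow electrode that has exactly the Larminie--Dicks polarization curve and makes the closed loop unstable for all gains.
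\end{abstract}

\section{Introduction}
A proton exchange membrane fuel cell (PEMFC) usually feeds its load through a boost converter, whose output voltage has to be regulated. Cisneros {\em et al.} \cite{CIS} showed that the PI-PBC of \cite{HER} does this globally and for all positive gains. They describe the cell by its polarization curve, a choice they justify by a difference of time scales, and their proof uses the monotonicity of that curve at every instant. There are three reasons to ask whether the static description can be dispensed with.
\begin{itemize}
\item A statement about {\em all} gains leaves no room for a separation of time scales. Already in the example of \cite{CIS}, the inductor time constant is $0.36$ ms, while the ratio of the proportional to the integral gain is $1000$ s.
\item The experiments of \cite{BEL} show hysteresis in the current--voltage plane of a cell operated with the PI-PBC. The cell does not stay on a curve.
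\item A working cell is far from thermodynamic equilibrium, so its physical passivity does not automatically give passivity with respect to the operating point.
\end{itemize}

In this paper we show that the guarantee of \cite{CIS} holds for a large class of dynamic cells. The properties responsible for it are conservation of charge and monotonicity of the {\em internal flows}. They imply monotonicity of the polarization curve, which by itself is not enough.

The closest work on this system is \cite{BEL}. It proves exponential convergence for a static power-law curve and, under excitation assumptions, asymptotic stability of an adaptive scheme that also estimates the curve. Saturation of the PI-PBC is treated in \cite{ZON} for constant sources, and passivity of the air supply subsystem in \cite{TAL}. The property we need at the electrical port is called shifted, or equilibrium-independent, passivity \cite{JAY,HIN}. The criteria of \cite{JAY,MON,SIM} obtain it from the Bregman distance of a convex energy, under a monotonicity condition in the gradient variables. For the free energy, Fick's law does not have this monotonicity; see Remark \ref{remfick}.

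We use instead the $\ell_1$ contraction of compartmental systems, which is classical \cite{MAE,COM}. Our storage function integrates one-sided $\ell_1$ distances to the whole family of steady states. This device is borrowed from scalar conservation laws, where it appears in the entropies of Kruzhkov \cite{KRU} and in their adaptation to non-constant steady states \cite{AUD}. For a linear network the resulting passivity is the familiar positivity of Zames--Falb multipliers \cite{ZAM}. We know of no earlier proof for nonlinear networks, or for the nonlinear porous-electrode model. The contributions are the following.
\begin{itemize}
\item Shifted passivity of every finite, conservative, monotone and trap-free flow network with one port, with no reciprocity or detailed-balance condition (Proposition \ref{pro1}).
\item Global asymptotic stability of the PI-PBC, for all gains, with a dynamic stack satisfying Assumptions A1--A5 below (Proposition \ref{pro2}). The only information on the cell used by the controller is its polarization curve.
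\item The same conclusion for the adaptive PI-PBC of \cite{CIS}, with positive saturation limits and a locally Lipschitz equilibrium map, and without an excitation assumption (Proposition \ref{pro3}).
\item A converse: no non-monotone $C^1$ flow law with bounded derivatives can be admitted, even if the polarization curve is unchanged and the cell is arbitrarily slow (Proposition \ref{pro4}).
\end{itemize}

Section \ref{sec2} describes the system, and Section \ref{sec3} establishes the passivity of the cell. Sections \ref{sec4} and \ref{sec5} treat the PI-PBC and its adaptive version. The converse is in Section \ref{sec6}, and Section \ref{sec7} concludes.

\section{System Description}
\label{sec2}
\subsection{The electrodes}
An {\em electrode} is a system with input $e$ (its voltage loss), output $i$ (its current) and state $\xi\in\rea^n$, of the form
\begin{subequations}\label{el}
\begin{align}
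m_j\dot\xi_j&=g_j(e-\xi_j)-\ell_j(\xi_j)-\sum_{k\ne j}\varphi_{jk}(\xi_j,\xi_k),\qquad j=1,\dots,n,\label{ela}\\
i&=\sum_j g_j(e-\xi_j).\label{elb}
\end{align}
\end{subequations}
Here $m_j>0$, $g_j\ge0$ and $G:=\sum_jg_j>0$. Compartment $j$ holds the charge $m_j\xi_j$, sends the flow $\varphi_{jk}$ to compartment $k$, and sends $\ell_j$ to the environment. These functions are only required to be continuous, and our statements apply to every solution. We assume the following.
\begin{itemize}
\item[A1] ({\em Conservation.}) $\varphi_{jk}(a,b)=-\varphi_{kj}(b,a)$.
\item[A2] ({\em Monotone flows.}) Each $\ell_j$ is nondecreasing. Each $\varphi_{jk}(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$.
\item[A3] ({\em No traps.}) Every nonempty $P\subseteq\{1,\dots,n\}$ contains a $j$ such that $g_j>0$, or $\ell_j$ is a bijection of $\rea$, or, for some $k\notin P$, $\varphi_{jk}(\cdot,b)$ is a bijection of $\rea$ for every $b$.
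\end{itemize}
We write $\|z\|:=\sum_jm_j|z_j|$. Vector inequalities and the positive part $z_+$ are taken componentwise. The outflow of a set $P$ is
$$
F_P(\xi):=\sum_{j\in P}\Big[\ell_j(\xi_j)+\sum_{k\notin P}\varphi_{jk}(\xi_j,\xi_k)\Big].
$$
The three assertions of the next fact follow directly from A1, from A2, and from A2--A3, respectively.

\begin{fact}\label{fac1}
For every set $P$,
\begin{equation}\label{bal}
\sum_{j\in P}m_j\dot\xi_j=\sum_{j\in P}g_j(e-\xi_j)-F_P(\xi).
\end{equation}
If $\xi,\xi'\in\rea^n$ and $P=\{j:\xi_j>\xi_j'\}$, then $F_P(\xi)\ge F_P(\xi')$, term by term. If this $P$ is nonempty, then
\begin{equation}\label{strict}
F_P(\xi)-F_P(\xi')+\sum_{j\in P}g_j(\xi_j-\xi_j')>0.
\end{equation}
\end{fact}

\begin{lemma}\label{lem1}
Assume A1--A3.
\begin{itemize}
\item[(i)] For each constant input $e=\lambda$ there is a unique steady state $\bar\xi(\lambda)$. This state and its current $I(\lambda)$ are continuous and nondecreasing in $\lambda$.
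\item[(ii)] Along every solution, $\frac{d}{dt}\|\xi-\bar\xi(\lambda)\|\le G|e-\lambda|$ for almost all $t$, with strict inequality when $\xi\ne\bar\xi(\lambda)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f(\xi)$ be the right-hand side of \eqref{ela} for $e=\lambda$. We claim that the solutions of $(1-s)f(\xi)=s\xi$, $s\in[0,1]$, form a bounded set. If they are not bounded above, there is a sequence of them along which the coordinates in a nonempty set $P$ tend to $+\infty$ and the others are bounded above. By A2, every term of
$$
-\sum_{j\in P}f_j(\xi)=F_P(\xi)+\sum_{j\in P}g_j(\xi_j-\lambda)
$$
is bounded below, and by A3 one of them tends to $+\infty$. Thus eventually $\sum_Pf_j<0<\sum_P\xi_j$, which contradicts the equation. The lower bound is symmetric. On a large ball, $f$ therefore has the same Brouwer degree as $-\mathrm{id}$, so it has a zero.

Let $\xi,\xi'$ be steady states for $\lambda\le\lambda'$, and let $P=\{j:\xi_j>\xi_j'\}$. By \eqref{bal}, the left-hand side of \eqref{strict} equals $\sum_Pg_j(\lambda-\lambda')\le0$. Hence $P$ is empty, which proves uniqueness and monotonicity. The one-sided limits of $\bar\xi$ at $\lambda$ are steady states for $\lambda$, so $\bar\xi$ is continuous. The assertions on $I$ follow from $I(\lambda)=\sum_j\ell_j(\bar\xi_j(\lambda))$.

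For (ii), put $\delta:=\xi-\bar\xi(\lambda)$ and $P:=\{j:\delta_j>0\}$. For almost all $t$ we have $\frac{d}{dt}\|\delta_+\|=\sum_Pm_j\dot\xi_j$. Subtracting from \eqref{bal} its steady-state version gives
\begin{equation}\label{key}
\frac{d}{dt}\|\delta_+\|=\sum_{j\in P}g_j(e-\lambda-\delta_j)-\big[F_P(\xi)-F_P(\bar\xi(\lambda))\big].
\end{equation}
Add the corresponding identity for $(-\delta)_+$ and use \eqref{strict}.
\end{proof}

For the voltage to be a function of the current in steady state, we also require:
\begin{itemize}
\item[A4] $I$ is strictly increasing on the set where it is positive.
\end{itemize}

\begin{example}[Larminie--Dicks model with a double layer \cite{LAR}]\label{ex1}
Let $c_2,c_3>0$ and $c_4,c_5\ge0$. Take $n=1$, $g_1=1/c_3$, and let $\ell_1:\rea\to(0,\infty)$ be the inverse of $i\mapsto c_2\ln i+c_5\exp(c_4i)$. Then A1--A4 hold, and in steady state the voltage $c_1-e$ equals
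\begin{equation}\label{LD}
c_1-c_2\ln i-c_3i-c_5\exp(c_4i),
\end{equation}
which is the curve used in \cite{CIS}.
\end{example}

\begin{example}[Porous electrode]\label{ex2}
Divide the ionomer into $p$ volumes with overpotentials $\eta_j$. Divide the gas in the catalyst layer, the diffusion layer and the channel into $q\ge p$ volumes with reactant concentrations $w_j$. With all flows expressed as currents, the isothermal porous-electrode equations (cf.\ \cite{NEW,KUL}) become
\begin{align*}
m_j\dot\eta_j&=g_j(e-\eta_j)-\sum_k\sigma_{jk}(\eta_j-\eta_k)-r_j,& j&\le p,\\
m_j'\dot w_j&=s_j-o_jw_j-\sum_k(a_{jk}w_j-a_{kj}w_k)-r_j,& j&\le q,\\
r_j&=\kappa_j(w_j)_+^{\gamma}\exp(\alpha\eta_j)-\kappa_j'\exp(-\alpha'\eta_j),& j&\le p,
\end{align*}
with $r_j=0$ for $j>p$. The constants $m_j,m_j',\kappa_j,\gamma,\alpha,\alpha'$ are positive, the others are nonnegative, and $\sigma_{jk}=\sigma_{kj}$. The terms $s_j$ and $o_jw_j$ describe inlets and outlets, and convection makes $a_{jk}\ne a_{kj}$. We suppose that each ionomer volume is joined by links with $\sigma_{jk}>0$ to one with $g_j>0$, and that from each gas volume a directed path with $a_{jk}>0$ leads to one with $o_j>0$.

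With $\xi:=(\eta,-w)$ this is a system \eqref{el}. The reaction $r_j$ is a flow from the $j$th ionomer volume to the $j$th gas volume, and $\ell_j(\xi_j)=s_j+o_j\xi_j$ in the gas. Then A1 and A2 hold by inspection, and A3 follows from the two path conditions.

To check A4, suppose $\lambda<\lambda'$ and $I(\lambda)=I(\lambda')>0$. Let $P=\{j:\bar\xi_j(\lambda')>\bar\xi_j(\lambda)\}$. By \eqref{elb} and \eqref{bal},
$$
0=I(\lambda')-I(\lambda)=\sum_{j\notin P}g_j(\lambda'-\lambda)+F_P(\bar\xi(\lambda'))-F_P(\bar\xi(\lambda)).
$$
All increments on the right are nonnegative, so they all vanish. By the path conditions, $P$ contains every ionomer volume and no gas volume. Each $r_j$ is then a term of $F_P$, and is unchanged although $\eta_j$ has increased and $w_j$ has not moved. This is impossible, because $\sum_jr_j=I(\lambda)>0$ forces $w_j>0$ for some $j\le p$.
\end{example}

\subsection{The overall system and its assignable equilibria}
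The stack consists of $N\ge1$ electrodes, indexed by $\nu$, and $N'\ge0$ membranes, indexed by $\mu$. They need not be identical, and they all carry the same current $i$. The stack voltage $x_1$ and the membrane states satisfy
\begin{equation}\label{stack}
x_1=E-\sum_\nu e^\nu-\sum_\mu R_\mu(h_\mu)\,i,\qquad \tau_\mu\dot h_\mu=i-h_\mu,
\end{equation}
with $E$ constant and $\tau_\mu>0$. The state $h_\mu$ is a first-order description of hydration, measured by the current that would sustain it. We assume:
\begin{itemize}
\item[A5] $R_\mu:\rea\to(0,\infty)$ is locally Lipschitz and $h\mapsto hR_\mu(h)$ is nondecreasing.
\end{itemize}
For instance, $R(h)=1/(a+bh_+)$ with $a,b>0$ describes a conductance that grows with the water content. The polarization curve of the stack is the continuous decreasing function
$$
V_{fc}(i):=E-\sum_\nu I_\nu^{-1}(i)-\sum_\mu iR_\mu(i),
$$
defined for those $i>0$ that lie in the range of every $I_\nu$.

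The averaged converter model is that of \cite{CIS}:
\begin{subequations}\label{conv}
\begin{align}
C_{fc}\dot x_1&=i-x_2,\label{conva}\\
L\dot x_2&=x_1-\theta_1x_2-ux_3,\label{convb}\\
C\dot x_3&=-\theta_2x_3+ux_2.\label{convc}
\end{align}
\end{subequations}
Here $x_2$ is the inductor current, $x_3$ the output voltage, $1-u$ the duty cycle, $\theta_1$ the parasitic resistance and $\theta_2$ the load conductance. All constants are positive. Solving \eqref{elb} and \eqref{stack} for the port variables gives
\begin{equation}\label{alg}
i=\frac{E-x_1-\sum_\nu\sum_jg_j^\nu\xi_j^\nu/G_\nu}{\sum_\nu1/G_\nu+\sum_\mu R_\mu(h_\mu)},\qquad e^\nu=\frac{i+\sum_jg^\nu_j\xi^\nu_j}{G_\nu},
\end{equation}
so the overall system is an ordinary differential equation.

Given a set-point $x_3^\star>0$, an {\em assignable equilibrium} is specified by a current $x_2^\star>0$ with
\begin{equation}\label{eq}
x_2^\star V_{fc}(x_2^\star)=\theta_1(x_2^\star)^2+\theta_2(x_3^\star)^2.
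\end{equation}
Its remaining components are $x_1^\star=V_{fc}(x_2^\star)$, $i^\star=h_\mu^\star=x_2^\star$, $e^{\nu\star}=I_\nu^{-1}(i^\star)$, $\xi^{\nu\star}=\bar\xi^\nu(e^{\nu\star})$ and $u^\star=\theta_2x_3^\star/x_2^\star$. A tilde denotes the deviation from the starred value.

\section{Shifted Passivity of the PEMFC}
\label{sec3}
Consider one electrode and any $e^\star\in\rea$. Put $\xi^\star=\bar\xi(e^\star)$ and $i^\star=I(e^\star)$. For $0<M\le\infty$ define
\begin{align}
S_M(\xi)&:=\int_{e^\star}^{e^\star+M}\big\|(\xi-\bar\xi(\lambda))_+\big\|\,d\lambda+\int_{e^\star-M}^{e^\star}\big\|(\bar\xi(\lambda)-\xi)_+\big\|\,d\lambda,\label{S}\\
B(e)&:=\int_{e^\star}^{e}[I(\lambda)-i^\star]\,d\lambda\ \ge0.\nonumber
\end{align}

\begin{proposition}\label{pro1}
Assume A1--A3. Every solution of \eqref{el} with a continuous input such that $|\tilde e|\le M$ on $[t_0,t_1]$ satisfies
\begin{equation}\label{pas}
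S_M(\xi(t_1))\le S_M(\xi(t_0))+\int_{t_0}^{t_1}\big[\tilde e\,\ti-B(e)\big]\,dt.
\end{equation}
The set $\mathcal X:=\{\xi:\bar\xi(-\lambda)\le\xi\le\bar\xi(\lambda)\text{ for some }\lambda>0\}$ contains all steady states and is forward invariant under all continuous inputs, and $S_\infty$ is finite on it. Hence the map $\tilde e\mapsto\ti$ is passive on $\mathcal X$, with storage function $S_\infty$.
\end{proposition}
\begin{proof}
Fix $\lambda$ and consider \eqref{key}. The term in brackets is nonnegative by Fact \ref{fac1}. If $e\le\lambda$, every term of the sum over $P$ is nonpositive. If $e>\lambda$, the missing terms $g_j(e-\lambda-\delta_j)$, $j\notin P$, are nonnegative, and the sum over all $j$ equals $i-I(\lambda)$. Therefore, for almost all $t$,
\begin{equation}\label{up}
\frac{d}{dt}\big\|(\xi-\bar\xi(\lambda))_+\big\|\le\mathbf 1_{\{e>\lambda\}}\,[i-I(\lambda)].
\end{equation}
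The same argument with $P=\{j:\delta_j<0\}$ gives
\begin{equation}\label{down}
\frac{d}{dt}\big\|(\bar\xi(\lambda)-\xi)_+\big\|\le\mathbf 1_{\{e<\lambda\}}\,[I(\lambda)-i].
\end{equation}
Integrate both inequalities over $[t_0,t_1]$ and then over the ranges of $\lambda$ in \eqref{S}. On those ranges the right-hand sides are bounded and vanish for large $|\lambda|$, so the order of integration can be exchanged. Since $|\tilde e|\le M$, the inner integrals add up, for either sign of $\tilde e$, to
$$
\int_{e^\star}^{e}[i-I(\lambda)]\,d\lambda=\tilde e\,\ti-B(e).
$$
This proves \eqref{pas}. By \eqref{up} and \eqref{down}, the box $\bar\xi(-\lambda)\le\xi\le\bar\xi(\lambda)$ is invariant while $|e|\le\lambda$. These boxes increase with $\lambda$, so $\mathcal X$ is invariant. On $\mathcal X$ the integrands of \eqref{S} vanish for large $|\lambda|$.
\end{proof}

The function $S_\infty$ can be infinite outside $\mathcal X$, for example when the gas channel is initially empty. The truncated functions will take care of such states. For finite $M$, Lemma \ref{lem1}(i) shows that $S_M$ is continuous, vanishes only at $\xi^\star$, and satisfies
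\begin{equation}\label{bounds}
K\|\tilde\xi\|-K\|\bar\xi(e^\star+K)-\bar\xi(e^\star-K)\|\le S_M(\xi)\le M\|\tilde\xi\|,\qquad 0<K\le M.
\end{equation}
The lower bound is obtained by keeping only $|\lambda-e^\star|\le K$ in \eqref{S}.

\begin{lemma}\label{lem2}
For a membrane satisfying A5, the function
$$
U(h):=\tau\int_{i^\star}^h\big[sR(s)-i^\star R(i^\star)+R(s)(s-i^\star)\big]\,ds
$$
is positive for $h\ne i^\star$, and $\dot U\le\ti\,[R(h)i-R(i^\star)i^\star]$.
\end{lemma}
\begin{proof}
The integrand has the sign of $s-i^\star$. Put $\Delta:=hR(h)-i^\star R(i^\star)$ and $d:=i-h$, so that $\dot U=(\Delta+R(h)\tilde h)d$. Then
$$
\ti\,[R(h)i-R(i^\star)i^\star]=(\tilde h+d)(\Delta+R(h)d)=\dot U+\tilde h\Delta+R(h)d^2\ge\dot U.\qedhere
$$
\end{proof}

The next lemma says that the stack settles under any load that is passive with respect to a point of the polarization curve and draws a bounded current.

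\begin{lemma}\label{lem3}
Assume A1--A5. Let $x_2^\star=i^\star$ be any point in the domain of $V_{fc}$, not necessarily satisfying \eqref{eq}, and let $x_1^\star=V_{fc}(i^\star)$. Consider a solution of \eqref{el}, \eqref{stack}, \eqref{conva} on $[0,T)$, $T\le\infty$, from an arbitrary initial state and with $x_2$ continuous. Suppose that $\int_0^t\tilde x_1\tilde x_2\,ds$ is bounded below.
\begin{itemize}
\item[(i)] This integral is also bounded above, and $x_1$, $\xi^\nu$ and $h_\mu$ are bounded.
\item[(ii)] If $T=\infty$ and $x_2$ is bounded, then $x_1$, $\xi^\nu$ and $h_\mu$ converge to their starred values.
\end{itemize}
\end{lemma}
\begin{proof}
For finite $M$ let
$$
W_M:=\tfrac12C_{fc}\tilde x_1^2+\sum_\nu S^\nu_M(\xi^\nu)+\sum_\mu U_\mu(h_\mu).
$$
Combine \eqref{conva}, Proposition \ref{pro1} and Lemma \ref{lem2}. The terms containing $\ti$ cancel by \eqref{stack}. Thus, as long as $\max_\nu|\tilde e^\nu|\le M$,
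\begin{equation}\label{W}
W_M(t)+\int_0^t\Big[\tilde x_1\tilde x_2+\sum_\nu B_\nu(e^\nu)\Big]ds\le W_M(0).
\end{equation}

We show that this restriction never becomes active when $M$ is large. Put $\rho:=|\tilde x_1|+\sum_\nu\|\tilde\xi^\nu\|$. By \eqref{alg} and $R_\mu>0$, there is a constant $\kappa$ with
\begin{equation}\label{lin}
|i|\le\kappa(1+\rho),\qquad\max_\nu|\tilde e^\nu|\le\kappa(1+\rho).
\end{equation}
Fix $K:=\kappa(\rho(0)+1)$ and take $M>\max\{K,\max_\nu|\tilde e^\nu(0)|\}$. We use \eqref{bounds}, the inequality $\frac12C_{fc}\tilde x_1^2\ge K|\tilde x_1|-K^2/(2C_{fc})$, and the hypothesis on the integral. They give constants $a$ and $b$, independent of $M$ and $t$, such that \eqref{W} implies
\begin{equation}\label{boot}
K\rho(t)-b\le W_M(t)\le a+M\rho(0).
\end{equation}
If $\max_\nu|\tilde e^\nu|$ reaches $M$ for the first time at $t$, then $\rho(t)\ge M/\kappa-1$, and \eqref{boot} yields $M\le a+b+K$. Choose $M$ larger than this number. Then \eqref{W} and \eqref{boot} hold on all of $[0,T)$. Hence $\rho$ and $i$ are bounded, and so is $h_\mu$ by \eqref{stack}. The upper bound on the integral follows from \eqref{W}. This proves (i).

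In case (ii), the derivatives of $x_1,\xi^\nu,h_\mu$ are bounded, so $B_\nu(e^\nu(t))$ is uniformly continuous. It is integrable by \eqref{W}, and tends to zero by Barbalat's lemma. By A4, $B_\nu$ vanishes only at $e^{\nu\star}$. Therefore $\tilde e^\nu\to0$.

Now fix an electrode and choose $t_n\to\infty$ with $\|\tilde\xi(t_n)\|\to d:=\limsup_{t\to\infty}\|\tilde\xi(t)\|$. By the Arzel\`a--Ascoli theorem, a subsequence of $\xi(t_n+\cdot)$ converges on $[-1,0]$ to a solution $\zeta$ of \eqref{ela} with $e\equiv e^\star$. It satisfies $\|\zeta(t)-\xi^\star\|\le d=\|\zeta(0)-\xi^\star\|$. If $d>0$, this contradicts the strict decrease in Lemma \ref{lem1}(ii). Hence $\tilde\xi^\nu\to0$. Finally, \eqref{elb} gives $i\to i^\star$, and \eqref{stack} gives $h_\mu\to i^\star$ and $x_1\to x_1^\star$.
\end{proof}

\begin{remark}
For any periodic motion of the stack, Proposition \ref{pro1} with a large finite $M$ and Lemma \ref{lem2} give
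$$
\oint\,[x_1(t)-V_{fc}(b)]\,[i(t)-b]\,dt\le0
$$
for every $b$ in the domain of $V_{fc}$. The pointwise inequality of \cite[Lemma 1]{CIS} thus survives on average around every hysteresis loop of the model, whatever its amplitude and frequency.
\end{remark}

\begin{remark}\label{remfick}
If the shifted free energy is used as storage in Example \ref{ex2}, diffusion between two gas volumes contributes a dissipation proportional to $[\ln(w_1/w_1^\star)-\ln(w_2/w_2^\star)](\tilde w_1-\tilde w_2)$. This has no definite sign when a steady flow is present. For instance, it is negative for $w^\star=(2,1)$ and $w=(6,4)$. With \eqref{S}, every internal flow contributes with the right sign.
\end{remark}

\section{PI-PBC with a Dynamic Cell: Known Parameter Case}
\label{sec4}
Let $\sat$ be the projection of $\rea$ onto the closed interval with endpoints $u_-<u_+$. Infinite endpoints are allowed, in which case \eqref{pi} below is exactly the controller of \cite{CIS}.

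\begin{proposition}\label{pro2}
Consider the system \eqref{el}, \eqref{stack}, \eqref{conv} under A1--A5, an assignable equilibrium with $u_-<u^\star<u_+$, and the PI-PBC
\begin{equation}\label{pi}
\dot x_c=y,\qquad u=\sat(-K_Py-K_Ix_c),\qquad y=x_2^\star x_3-x_3^\star x_2.
\end{equation}
For all $K_P,K_I>0$, this equilibrium, with $x_c^\star=-u^\star/K_I$, is globally asymptotically stable. That is, it is Lyapunov stable, and every solution exists for all $t\ge0$ and converges to it.
\end{proposition}
\begin{proof}
The converter and the controller are handled as in \cite{HER,CIS}, with the monotone saturation absorbed in the storage of the integrator, in the spirit of \cite{ZON}. Let
$$
H:=\tfrac12L\tilde x_2^2+\tfrac12C\tilde x_3^2+\int_{x_c^\star}^{x_c}[u^\star-\sat(-K_Is)]\,ds,\qquad D:=\theta_1\tilde x_2^2+\theta_2\tilde x_3^2.
$$
The function $H$ is positive definite and proper in $(\tilde x_2,\tilde x_3,\tilde x_c)$. From \eqref{convb} and \eqref{convc},
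\begin{equation}\label{Hdot}
\dot H=\tilde x_1\tilde x_2-D+\tilde uy+[u^\star-\sat(-K_Ix_c)]\,\dot x_c.
\end{equation}
The last two terms add up to $y[\sat(-K_Ix_c-K_Py)-\sat(-K_Ix_c)]\le0$. Therefore
\begin{equation}\label{H}
H(t)+\int_0^tD\,ds\le H(0)+\int_0^t\tilde x_1\tilde x_2\,ds.
\end{equation}
By \eqref{W} and \eqref{H}, the continuous positive definite function $W_1+H$ does not increase in the neighborhood $\max_\nu|\tilde e^\nu|<1$ of the equilibrium. This proves Lyapunov stability.

For an arbitrary maximal solution, \eqref{H} gives $\int_0^t\tilde x_1\tilde x_2\,ds\ge-H(0)$, so Lemma \ref{lem3}(i) applies. The states of the stack are bounded, and so is the right-hand side of \eqref{H}. Hence the solution is bounded and exists for all time, and $D$ is integrable. Barbalat's lemma gives $\tilde x_2,\tilde x_3\to0$, and Lemma \ref{lem3}(ii) gives the convergence of $x_1,\xi^\nu,h_\mu$.

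Since $\dot x_2$ is uniformly continuous and $x_2$ converges, $\dot x_2\to0$. Then \eqref{convb} gives $u\to u^\star$. As $y\to0$ and $u^\star$ lies strictly between the saturation limits, $x_c\to x_c^\star$.
\end{proof}

\begin{remark}
No condition is placed on the capacities $m_j$, the time constants $\tau_\mu$ or the number of compartments. None of the internal states of the cell is measured.
\end{remark}

\section{Adaptive PI-PBC}
\label{sec5}
When $\theta=(\theta_1,\theta_2)$ is unknown, we use the immersion and invariance estimator of \cite{CIS},
\begin{equation}\label{est}
\begin{aligned}
\dot z_1&=k_1x_2(x_1-\hat\theta_1x_2-ux_3),&\hat\theta_1&=z_1-\tfrac12k_1Lx_2^2,\\
\dot z_2&=k_2x_3(ux_2-\hat\theta_2x_3),&\hat\theta_2&=z_2-\tfrac12k_2Cx_3^2.
\end{aligned}
\end{equation}
By \eqref{convb} and \eqref{convc}, the error $\tilde\theta=\hat\theta-\theta$ obeys
\begin{equation}\label{err}
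\dot{\tilde\theta}_j=-k_jx_{j+1}^2\tilde\theta_j,\qquad j=1,2.
\end{equation}
The operating current is estimated by $\chi(\hat\theta)$, where $\chi:\rea^2\to\rea$ is locally Lipschitz and $\chi(\theta)=x_2^\star$ at the true parameter. For example, if a root of \eqref{eq} is a Lipschitz function of $\theta$ on a set known to contain the true value, any Lipschitz extension of that function will do.

\begin{proposition}\label{pro3}
Consider the system and equilibrium of Proposition \ref{pro2}, with $0<u_-<u^\star<u_+<\infty$ and $\chi$ as above. Use the estimator \eqref{est}, and replace $y$ in \eqref{pi} by $\hat y=\chi(\hat\theta)x_3-x_3^\star x_2$. For all $K_P,K_I,k_1,k_2>0$, the equilibrium, with $\hat\theta=\theta$, is globally asymptotically stable.
\end{proposition}
\begin{proof}
By \eqref{err}, each $|\tilde\theta_j|$ is nonincreasing. Since $u$ is bounded, \eqref{conv}, \eqref{lin} and Lemma \ref{lem1}(ii) show that $|x|+\sum_\nu\|\tilde\xi^\nu\|$ grows at most exponentially. The same then holds for $h_\mu$ and $x_c$, so solutions exist for all time.

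We first prove that $x_3\notin\mathcal L_2$. The function $V_{fc}(i)-\theta_1i$ equals $u^\star x_3^\star>0$ at $x_2^\star$. It tends to $-\infty$ at the upper end of its domain, because if that end is finite, some $I_\nu^{-1}$ tends to $+\infty$ there. It therefore vanishes at a short-circuit current $i^s>0$. Put $\check x_1:=x_1-V_{fc}(i^s)$ and $\check x_2:=x_2-i^s$. By \eqref{convb},
$$
\check x_1\check x_2=\frac{d}{dt}\Big(\frac L2\check x_2^2\Big)+\theta_1\check x_2^2+ux_3\check x_2\ge\frac{d}{dt}\Big(\frac L2\check x_2^2\Big)+\frac{\theta_1}{2}\check x_2^2-\frac{u_+^2}{2\theta_1}x_3^2.
$$
Suppose $x_3\in\mathcal L_2$. Then $\int_0^t\check x_1\check x_2\,ds$ is bounded below. By Lemma \ref{lem3}(i), applied at $i^s$, it is bounded above, and hence $\check x_2\in\mathcal L_2$. Now \eqref{convc} reads $C\dot x_3=-\theta_2x_3+ui^s+u\check x_2$, and the response of this filter to the $\mathcal L_2$ input $u\check x_2$ tends to zero. Thus $\liminf x_3\ge u_-i^s/\theta_2>0$, a contradiction.

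Also $x_2\notin\mathcal L_2$, since otherwise \eqref{convc} would give $x_3\in\mathcal L_2$. By \eqref{err}, $\tilde\theta\to0$ along every solution.

Next, write $\hat y=y+\varepsilon x_3$ with $\varepsilon:=\chi(\hat\theta)-\chi(\theta)$. Identity \eqref{Hdot}, now with $\dot x_c=\hat y$, gives
$$
\dot H\le\tilde x_1\tilde x_2-D-\tilde u\,\varepsilon x_3.
$$
We have $|x_3|\le1+x_3^\star+\tilde x_3^2$ and $(x_{j+1}^\star)^2\le2x_{j+1}^2+2\tilde x_{j+1}^2$. Since $\tilde u$ is bounded and $\chi$ is locally Lipschitz, there is a constant $c>0$ such that, for $|\tilde\theta|\le1$,
$$
|\tilde u\,\varepsilon x_3|\le c\sum_{j=1}^2|\tilde\theta_j|\,\big(x_{j+1}^2+D\big).
$$
Let $H_a:=H+c\sum_j|\tilde\theta_j|/k_j$. By \eqref{err}, there is $\delta>0$ such that
$$
\dot H_a\le\tilde x_1\tilde x_2-\tfrac12D\qquad\text{whenever }|\tilde\theta|\le\delta.
$$
The set $|\tilde\theta|\le\delta$ is forward invariant, and every solution enters it. From then on the proof of Proposition \ref{pro2} applies, with $H_a$, $D/2$ and $\hat y$ in place of $H$, $D$ and $y$.
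\end{proof}

\section{Necessity of Monotone Flows}
\label{sec6}
One might expect a monotone polarization curve, together with a stable and very slow cell, to be sufficient. The next result shows that it is not, and that any failure of A2 in a flow law can be turned into a counterexample.

\begin{proposition}\label{pro4}
Let $\phi:\rea^2\to\rea$ be $C^1$ with bounded derivatives, and suppose that $\partial_1\phi<0$ or $\partial_2\phi>0$ at some point. Fix a curve \eqref{LD} as in Example \ref{ex1}, a converter, an assignable equilibrium with $u_-<u^\star<u_+$, and any $\omega>0$. There is a stack consisting of one two-compartment electrode with the following properties.
\begin{itemize}
\item[(i)] Its internal flow is a positive multiple of $\phi$ plus an affine flow satisfying A2. Its flows $\ell_j$ are nondecreasing, and A1 and A3 hold.
\item[(ii)] It has a unique steady state at each constant voltage, and its polarization curve is exactly \eqref{LD}.
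\item[(iii)] At the constant voltage $x_1^\star$, its steady state is locally exponentially stable, with eigenvalues of modulus $\omega$.
\item[(iv)] In closed loop with \eqref{conv} and \eqref{pi}, the equilibrium is unstable for all $K_P,K_I>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Exchanging the labels of the compartments replaces $\phi(a,b)$ by $-\phi(b,a)$. We may thus assume $\partial_1\phi(a_0,b_0)<0$. Take compartment 1 from Example \ref{ex1}, with $E=c_1$. Adding one constant to $E$, $e$ and $\xi_1$, and translating $\ell_1$ accordingly, does not change the curve. So we may assume $\xi_1^\star=a_0$. Put
$$
g:=g_1,\qquad a:=g+\ell_1'(a_0),\qquad A:=\frac{a}{|\partial_1\phi(a_0,b_0)|},\qquad\Gamma:=1+A\sup|\partial_2\phi|.
$$
Add a compartment with $g_2=0$, $\ell_2=0$ and
$$
\varphi_{12}(\xi_1,\xi_2):=A[\phi(\xi_1,\xi_2)-\phi(a_0,b_0)]-\Gamma(\xi_2-b_0),
$$
and define $\varphi_{21}$ by A1. Since $\partial_2\varphi_{12}\le-1$, A3 holds, and the steady-state equation $\varphi_{12}=0$ determines $\xi_2$ uniquely. In steady state compartment 1 is unaffected by compartment 2. This proves (i) and (ii) for all $m_1,m_2>0$.

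At the operating point, $\varphi_{12}$ has the linearization $-a\tilde\xi_1-b\tilde\xi_2$ with $b\ge1$. For $0<\epsilon<1$ choose $m_1=\epsilon a/\omega$ and $m_2=b/(\epsilon\omega)$. The transfer function from $\tilde e$ to $\ti$ is then
$$
Y(s)=g-\frac{g^2}{\Lambda(s)},\qquad\Lambda(s)=\epsilon a\Big(\frac s\omega+\frac{\omega}{s+\epsilon\omega}\Big).
$$
The characteristic polynomial is $s^2+\epsilon\omega s+\omega^2$, which proves (iii).

Now linearize \eqref{convb}, \eqref{convc} and \eqref{pi}, with input $\tilde x_1$ and output $\tilde x_2$. Every real solution proportional to $\exp(st)$, $s>0$, satisfies
$$
\tilde x_1\tilde x_2=(Ls+\theta_1)\tilde x_2^2+(Cs+\theta_2)\tilde x_3^2+(K_P+K_I/s)y^2.
$$
Hence this subsystem has no positive eigenvalue, and its transfer function satisfies $0\le Y_c(s)\le1/\theta_1$ for $s>0$, whatever the gains. By \eqref{conva} and $\tilde e=-\tilde x_1$, each positive zero of
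$$
\Phi(s):=C_{fc}s+Y(s)+Y_c(s)
$$
is an eigenvalue of the linearized closed loop. Since $0<\Lambda(\omega)\le2\epsilon a$,
$$
\Phi(\omega)\le C_{fc}\omega+g+\frac1{\theta_1}-\frac{g^2}{2\epsilon a},
$$
which is negative for a small $\epsilon$ independent of the gains. As $\Phi$ is continuous on $(0,\infty)$ and tends to $+\infty$, it has a positive zero. The closed loop is $C^1$ near the equilibrium, so the equilibrium is unstable.
\end{proof}

\begin{remark}
The mechanism used here is known in electrochemistry as hidden negative differential resistance \cite{KOP}. The electrode above is stable at constant voltage but not at constant current. Proposition \ref{pro4} concerns the class of admissible flow laws. It does not say that every individual electrode violating A2 causes instability.
\end{remark}

\section{Concluding Remarks}
\label{sec7}
For stacks satisfying A1--A5, a PI-PBC designed from the polarization curve alone is globally asymptotically stabilizing for all gains, however fast or slow the cell is. The reason is Proposition \ref{pro1}, which is not specific to fuel cells and applies to any flow network of the form \eqref{el} satisfying A1--A3.

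The model is finite-dimensional and isothermal, the gas feed is constant, and different electrodes interact only through the common current. Flooding, compressor dynamics and the continuum limit are not treated, and no convergence rate or experimental validation is given. In view of Proposition \ref{pro4}, further internal dynamics cannot be neglected merely because they are slow and leave the polarization curve monotone.

\end{document}
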